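# A SHORT PROOF OF THE CRITICAL SCALE THEOREM OF ECHELARD AND LÉVY-VÉHEL, WITH CORRECTED ALMOST SURE CONSTANTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Echelard and Lévy-Véhel estimate the scale at which Gaussian white noise overtakes the wavelet coefficients of a signal by minimizing a normalized tail energy. Under a decay condition and a lower bound on the energy of the coefficients, their theorem locates the minimizer with margins $a\log n$, for any $a>1$, where $n$ is the number of scales. We derive their two bounds, under their assumptions, from one algebraic identity and one Gaussian integral. The bounds hold with probability tending to one for every $a>0$, and almost surely for all large $n$ when $a$ exceeds explicit constants. When the noise is independent across scales, these constants cannot be lowered. In particular, the printed almost sure claim for all $a>1$ is false if read literally.

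## 1. INTRODUCTION AND MOTIVATIONS

The texture of an irregular signal is carried by its fine scale wavelet coefficients, which are also the first to disappear in noise. The denoising scheme of [5] rebuilds them from the coarser ones, and so needs to know at which scale the noise takes over. The main result of [5], Theorem 4.1, states that this *critical scale* is found, up to a small error, by minimizing

$$\mathscr L_n(p)=\frac1{(n-p+1)^2}\sum_{i=p}^n y_i^2,$$

where $y_1,\dots,y_n$ are the noisy coefficients above a given point.

A simple case shows why. Suppose that the sum contains many terms, all pure noise, and extend it to the left by a short block. Since the denominator is a square, $\mathscr L_n$ decreases when the mean energy of the block is below about *twice* the noise level. A block of noise passes this test, while a block with enough signal fails it. Our proof writes this remark as an identity and applies Chernoff's bound [2] to the blocks.

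The same remark shows that the statement in [5] needs care. A block of about $\log n$ noise coefficients has twice its expected energy with a probability that is only a negative power of $n$. As in the law of large numbers of Erdős and Rényi [6], such blocks keep occurring. The words "almost surely … $n\to\infty$" in [5] may be read in two ways:

- If they mean "with probability tending to one", we prove the theorem in full, with $a>0$ in place of $a>1$.
- If they mean "with probability one, for all large $n$", the theorem is false in the usual noise models. We then prove it with the best possible constants in place of $1$.

No proof is printed in [5], which refers to Echelard's thesis [4]. We know of no other proof. We have not had access to the text of [4], so we make no line-by-line comparison with it. Comparing a criterion with its value at the target and summing exponential bounds is a standard method in change-point and minimum contrast estimation, see *e.g.* [1, 7]. We use no result from any of these works.

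Section 2 sets out the model and two Gaussian estimates. Section 3 states and proves the theorem. Section 4, which that proof does not use, contains the counterexamples.

## 2. WAVELET COEFFICIENTS IN WHITE NOISE

### 2.1 Model and assumptions

We write $\log$ for the logarithm in base 2 and $\ln$ for the natural one. The letters $c,C$ denote positive constants that do not depend on $n$.

Let $x_i=\langle f,\psi_{i,\lfloor 2^it\rfloor}\rangle$ be the coefficients of a signal $f$ above a point $t$, in an orthonormal wavelet basis. At resolution $n$ one observes

$$y_i=x_i+\sigma_n z_{n,i},\qquad 1\le i\le n,\qquad \sigma_n=\sigma2^{-n/2},$$

where $\sigma>0$ and $z_{n,1},\dots,z_{n,n}$ are independent standard Gaussian variables. This is the normalization of [5, Theorem 3.2]. The joint law of the noise at different resolutions is not specified in [5], and we leave it arbitrary.

In [5], $f\in C^{\varepsilon_0}$ for some $\varepsilon_0>0$, so that $\beta=\liminf(-\log|x_i|)/i$ exceeds $1/2$. It is also assumed that $(-\log|x_i|)/i\ge\beta-\varepsilon_i$ with $\varepsilon_i=o(1/i)$. We retain only the following consequence.

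**(H1)** *$\beta>1/2$, and $|x_i|\le C2^{-\beta i}$ for all $i$.*

Fix $b>1$, and let $p^*=p^*(n)$ be any minimizer of $\mathscr L_n$ over the integers $1\le p\le n-b\log n$. The critical scale is

$$q(n)=\frac n{2(\beta-1/n)}=\frac n{2\beta}+\frac1{2\beta^2}+o(1).$$

As an index we use $q=q_n$, which is $q(n)$ rounded either always down or always up. Put $\kappa_0=2\beta/(2\beta-1)>1$. The lower bound on $p^*$ requires a second assumption.

**(H2)** *There are $\kappa>\kappa_0$ and positive integers $\theta_n$ such that, for all large $n$,*

$$\frac1\theta\sum_{i=q-\theta}^{q-1}x_i^2>\kappa\sigma_n^2\qquad\text{whenever }\theta_n\le\theta\le q-1.$$

This is assumed in [5] with $\kappa=b(1-\delta_*/\beta)/(1-\delta^*/\beta)^2$, where $0<\delta_*<\frac12<\delta^*<\beta$. That value exceeds $\kappa_0$, because $1-\delta_*/\beta>1/\kappa_0>1-\delta^*/\beta>0$.

We work in units of the noise. Set $\mu_i=x_i/\sigma_n$, $Y_i=\mu_i+z_{n,i}$ and $m_p=n-p+1$. By (H1),

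$$\sum_{i\ge q}\mu_i^2=O(2^{n-2\beta q})=O(1),\qquad \frac n{m_q}\to\kappa_0. \tag{1}$$

### 2.2 Two Gaussian estimates

Let $A$ be the mean of $k$ of the $Y_i^2$, and let $v$ be the mean of the corresponding $\mu_i^2$. For $u>-1$, completing the square gives

$$\mathbb E\,e^{-uY_i^2/2}=(1+u)^{-1/2}\exp\Big(-\frac{u\mu_i^2}{2(1+u)}\Big).$$

Markov's inequality then yields, for $\lambda>0$,

$$\mathbb P(uA\le u\lambda)\le e^{-k\varphi_{v,\lambda}(u)},\qquad \varphi_{v,\lambda}(u)=\frac12\Big(\ln(1+u)+\frac{uv}{1+u}-u\lambda\Big).$$

Put $J_v(\lambda)=\sup_{u>-1}\varphi_{v,\lambda}(u)$. This is a finite convex function of $(v,\lambda)$, hence continuous for $v,\lambda>0$. For $v=0$ the supremum is attained at $u=1/\lambda-1$, and $J_0(\lambda)=\frac12(\lambda-1-\ln\lambda)$.

For $w\ge0$, the function $\varphi_{w,\lambda}$ is concave and vanishes at $0$ with slope $(1+w-\lambda)/2$. If $\lambda<1+w$, its supremum is therefore positive and attained at some $u>0$. For such $u$, $\varphi_{v,\lambda}(u)$ increases with $v$. Thus

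$$\mathbb P(A\le\lambda)\le e^{-kJ_w(\lambda)}\qquad\text{if } v\ge w\ge0\text{ and }0<\lambda<1+w. \tag{2}$$

At $u=1/\lambda-1$ we have $\varphi_{v,\lambda}(u)=J_0(\lambda)-(\lambda-1)v/2$. If all the indices are at least $q$, then $kv$ is bounded by (1). Thus, with $C$ independent of $k$ and $\lambda$,

$$\mathbb P(A\ge\lambda)\le Ce^{-kJ_0(\lambda)}\qquad\text{if all indices are }\ge q\text{ and }1<\lambda\le2. \tag{3}$$

## 3. LOCATING THE CRITICAL SCALE

### 3.1 Statement and proof

The two conclusions of [5, Theorem 4.1] are

$$p^*(n)\le q(n)+a\log n, \tag{U}$$

$$p^*(n)\ge q(n)-\max(a\log n,\theta_n). \tag{L}$$

Define

$$a_+=\frac{\ln2}{J_0(2)}=\frac{2\ln2}{1-\ln2}=4.517\ldots,\qquad a_-(\kappa)=\frac{\ln2}{J_\kappa(2)}.$$

**Theorem 3.1.** *Assume (H1). For the assertions on (L), assume also (H2).*

1. *For every $a>0$, (U) and (L) hold with probability tending to one as $n\to\infty$.*
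2. *Whatever the joint law of the noise across resolutions, the following is true almost surely: for every $a>a_+$, (U) holds for all large $n$, and for every $a>a_-(\kappa)$, (L) holds for all large $n$.*

Both bounds weaken as $a$ grows, so the case $a=1$ of the first item gives them for all $a>1$ simultaneously.

*Proof.* For $p<s$, let $A(p,s)$ be the mean of $Y_i^2$ over $p\le i<s$, and let $T(s)$ be its mean over $s\le i\le n$. We have

$$\frac{\mathscr L_n(p)}{\sigma_n^2}=\frac{(s-p)A(p,s)+m_sT(s)}{m_p^2},\qquad \frac{\mathscr L_n(s)}{\sigma_n^2}=\frac{T(s)}{m_s}.$$

Since $m_p^2-m_s^2=(s-p)(m_p+m_s)$, subtraction gives

$$\mathscr L_n(p)-\mathscr L_n(s)=\frac{\sigma_n^2(s-p)}{m_p^2}\Big[A(p,s)-\Big(1+\frac{m_p}{m_s}\Big)T(s)\Big]. \tag{4}$$

Take $n$ large. Then $q$ lies in the range of minimization, so $\mathscr L_n(p^*)\le\mathscr L_n(q)$. Let $K\ge1$. The constants below do not depend on $K$.

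*Upper bound.* Fix $\lambda\in(1,2)$. If $p^*=s>q$, then (4) gives $A(q,s)\ge(1+m_q/m_s)T(s)$. Hence

$$A(q,s)\ge\lambda\qquad\text{or}\qquad T(s)\le\tau_s:=\frac{\lambda m_s}{m_s+m_q}.$$

By (3), the first event has probability at most $Ce^{-(s-q)J_0(\lambda)}$. By (2) with $w=0$, the second has probability at most $e^{-m_sJ_0(\tau_s)}$. This is below $n^{-3}$ in both of the possible cases:

- if $m_s\ge\sqrt n$, because $\tau_s\le\lambda/2<1$;
- if $b\log n\le m_s<\sqrt n$, because then $\tau_s=O(n^{-1/2})$, so that $J_0(\tau_s)\ge3$.

Summing over $s\ge q+K$, we get

$$\mathbb P(p^*\ge q+K)\le Ce^{-KJ_0(\lambda)}+n^{-2}. \tag{5}$$

*Lower bound.* Now fix $\lambda\in(2,1+\kappa)$ and $\lambda'\in(1+\kappa_0,1+\kappa)$. By (3), $T(q)\le1+n^{-1/4}$ outside an event of probability at most $Ce^{-c\sqrt n}$. Outside that event, if $p^*=q-k$ with $k\ge1$, then (4) gives

$$A(q-k,q)\le\Big(1+\frac{m_q+k}{m_q}\Big)(1+n^{-1/4}).$$

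By (1), the right side is below $\lambda$ when $k\le\sqrt n$. It is below $\lambda'$ in all cases, since $m_q+k\le n$. For $k\ge\theta_n$, (H2) allows us to apply (2) with $w=\kappa$. The probability of the last display is thus at most $e^{-kJ_\kappa(\lambda)}$ if $k\le\sqrt n$, and at most $e^{-\sqrt nJ_\kappa(\lambda')}$ otherwise. Summing over $\max(K,\theta_n)\le k<q$, we get

$$\mathbb P\big(p^*\le q-\max(K,\theta_n)\big)\le Ce^{-KJ_\kappa(\lambda)}+n^{-2}. \tag{6}$$

*Conclusion.* Take $K=a\log n-1$. Since $|q-q(n)|<1$ and $p^*,q,\theta_n$ are integers, a failure of (U) implies the event in (5), and a failure of (L) implies the event in (6). Both bounds have the form $Cn^{-aJ/\ln2}+n^{-2}$ with $J>0$. This proves item 1.

If $a>a_+$, respectively $a>a_-(\kappa)$, the corresponding bound is summable in $n$ for $\lambda$ close enough to $2$. The Borel–Cantelli lemma, applied for rational $a$, proves item 2. ∎

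In words, noise alone seldom reaches twice its mean energy, while (H2) pushes the energy to the left of $q$ above $1+\kappa_0$, asymptotically the largest threshold that (4) can set there. By (5) and (6), the margin $a\log n$ in item 1 may be replaced by any sequence tending to infinity.

### 3.2 Consequences

The almost sure lower bound is recovered for all $a>1$ at the cost of a small shift in $\theta_n$. One also obtains the rate of the estimator $\hat\beta(n)=n/(2p^*(n))+1/n$ of [5].

**Corollary.** *Assume (H1) and (H2).*

1. *Almost surely, for every $a>1$ and all large $n$, (L) holds with $\theta_{n-3}+3$ in place of $\theta_n$. If $\kappa\ge6$, it holds with $\theta_n$ itself.*
2. *If $\theta_n\le b\log n$ for large $n$, then $|\hat\beta(n)-\beta|\le(2b\beta^2+o(1))(\log n)/n$ with probability tending to one. The same bound holds almost surely for all large $n$ with $\max(b,a_+)$ in place of $b$.*

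*Proof.* Taking $u=1$ in the definition of $J$ gives

$$J_\kappa(2)\ge\tfrac12(\ln2+\kappa/2-2). \tag{7}$$

Hence $a_-(\kappa)<1$ when $\kappa\ge6$.

For general $\kappa$, note that $d=q_n-q_{n-3}$ lies in $[0,3]$ for large $n$. Let $\max(\theta_{n-3}+3,12)\le\theta<q_n$. Applying (H2) at resolution $n-3$ with length $\theta-d$ gives

$$\sum_{i=q_n-\theta}^{q_n-1}x_i^2>8\kappa(\theta-d)\sigma_n^2\ge6\kappa\theta\sigma_n^2.$$

So (H2) holds with the constant $6\kappa$ and the sequence $\max(\theta_{n-3}+3,12)$, and item 1 follows.

Item 2 follows from Theorem 3.1, item 1 and the identity $\hat\beta(n)-\beta=n(q(n)-p^*)/(2p^*q(n))$. ∎

## 4. EXAMPLES: THE ALMOST SURE CONSTANTS ARE OPTIMAL

A counterexample to an almost sure statement requires a joint law. In this section we assume:

**(N)** *The sequences $(z_{n,i})_{n\ge i}$, $i=1,2,\dots$, are independent of one another.*

This covers fresh noise drawn at each resolution. It also covers a single white noise multiplied by $\sigma_n$, for which $z_{n,i}$ does not depend on $n$.

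**Proposition 4.1.** *Assume (N), and let $\beta>1/2$, $b>1$ and $\kappa>\kappa_0$.*

1. *Let $x_i=2^{-\beta i}$ for $i\ge i_0$, and $x_i=0$ for $i<i_0$. Then (H1) and (H2) hold, and for each $a\in(0,a_+)$, almost surely, (U) fails for infinitely many $n$.*
2. *For each $a\in(0,a_-(\kappa))$, there are $(x_i)$ and $(\theta_n)$ satisfying (H1) and (H2) such that, almost surely, (L) fails for infinitely many $n$.*

Both items include values $a>1$. For the second, $\ln(1+u)\le u$ gives $J_2(2)\le\sup_{u>-1}\frac{u(1-u)}{2(1+u)}\le\frac18$. Hence $a_-(2)>5$, and $\kappa=2$ is allowed in [5], for suitable $b,\delta_*,\delta^*$, whenever $\beta>1$.

Both examples satisfy $|x_i|\le2^{-\beta i}$ and $(-\log|x_i|)/i\to\beta$, so they meet the decay hypothesis of [5]. They also come from admissible signals. Take $f=\sum_ix_i\psi_{i,\lfloor2^it\rfloor}$, with $\psi$ compactly supported and smooth enough. For non-integer $\alpha>0$, a uniform bound $C2^{-j(\alpha+1/2)}$ on the coefficients at scale $j$ implies $f\in C^\alpha$, while pointwise regularity $\alpha$ at $t$ forces this bound above $t$ [8]. The local and pointwise exponents of $f$ at $t$ therefore both equal $\beta-1/2$.

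*Proof.* We use four facts.

(a) For independent, identically distributed $\xi_1,\dots,\xi_k$,

$$\mathbb P(\xi_1+\dots+\xi_j\ge0\text{ for all }j\le k)\ge\tfrac1k\,\mathbb P(\xi_1+\dots+\xi_k\ge0).$$

Indeed, if the total is nonnegative, the cyclic shift that starts just after a minimal partial sum has nonnegative partial sums. This argument is classical, see [9].

(b) Let $A$ be the mean of $k$ independent copies of $(\sqrt v+z)^2$, with $z$ standard Gaussian. By Cramér's theorem [3, Theorem 2.2.3], $\mathbb P(A\ge\lambda)$ for $\lambda>1+v$, and $\mathbb P(A\le\lambda)$ for $0<\lambda<1+v$, equal $e^{-kJ_v(\lambda)+o(k)}$.

(c) By (2), (3) and the Borel–Cantelli lemma, almost surely $T(s)\ge1-o(1)$ uniformly for $|s-q|\le C\log n$, and $T(s)\to1$ uniformly for $q\le s\le q+C\log n$.

(d) Given $\gamma\in(0,1)$, choose $r\in(1,1/\gamma)$ and set $n_l=\lfloor l^r\rfloor$. For $n=n_l$, let $E_n$ be an event that depends only on the $z_{n,i}$ with $|i-q_n|\le C\log n$, and suppose that $\mathbb P(E_n)\ge n^{-\gamma+o(1)}$. Since $(n_{l+1}-n_l)/\log n_l\to\infty$, these windows are eventually disjoint, and the events are then independent by (N). Their probabilities have an infinite sum, so almost surely infinitely many of them occur.

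In both examples we put $k=\lceil a\log n\rceil+1$.

*First example.* For $i_0<\theta<q$, we have $\sum_{i=q-\theta}^{q-1}\mu_i^2\ge c4^{\beta\theta}$. So (H2) holds for every value of $\kappa$, with a constant $\theta_n$ depending on that value. By (7), $a_-(\kappa)\to0$ as $\kappa\to\infty$. Theorem 3.1 therefore gives $p^*\ge q-o(\log n)$ almost surely.

Choose $\lambda>2$ with $\gamma=aJ_0(\lambda)/\ln2<1$, and $\eta>0$ with $\lambda/(1+\eta)>2$. Set $s=q+k$ and

$$E_n=\Big\{\sum_{i=p}^{s-1}z_{n,i}^2\ge\lambda(s-p)\ \text{ for all }q\le p<s\Big\}.$$

By (a) and (b), $\mathbb P(E_n)\ge n^{-\gamma+o(1)}$. By (d), $E_n$ almost surely occurs infinitely often.

For $q\le p<s$, the mean of $\mu_i^2$ over $[p,s)$ is at most its mean over $[q,s)$, which is $O(1/k)$ by (1). On $E_n$, the triangle inequality in $\ell^2$ thus gives $A(p,s)\ge\lambda-o(1)$, uniformly in these $p$. Since all terms are nonnegative, it follows that

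$$A(p,s)\ge\frac{\lambda-o(1)}{1+\eta}\qquad\text{for }q-\eta k\le p<s.$$

In this range $(1+m_p/m_s)T(s)\to2$ by (c), so (4) gives $\mathscr L_n(p)>\mathscr L_n(s)$ for large $n$. As $p^*\ge q-\eta k$ eventually, we obtain $p^*\ge s>q(n)+a\log n$ infinitely often.

*Second example.* By continuity, choose $v>\kappa$ and $\lambda\in(1,2)$ with $\gamma=aJ_v(\lambda)/\ln2<1$. Take $(n_l)$ as in (d). Fix a positive integer $D$ such that $v\sigma_n^2\le2^{-2\beta(q_n-D)}$ for all large $n$. For all large $l$, define

$$x_i=\sqrt v\,\sigma_{n_l}\qquad\text{for }q_{n_{l-1}}-D\le i<q_{n_l}-D.$$

This defines $x_i$ from some index $i_0$ on, and we set $x_i=0$ for $i<i_0$. Then $|x_i|\le2^{-\beta i}$, and $(-\log|x_i|)/i\to\beta$ because $n_l/n_{l-1}\to1$.

For $n=n_l$ we have $\mu_i^2\ge v$ when $i_0\le i<q-D$, so that $\sum_{i=q-\theta}^{q-1}\mu_i^2\ge v(\theta-D-i_0)$. Hence (H2) holds along $(n_l)$ with a constant $\theta_n$. For the other large $n$ it holds with $\theta_n=q_n-1$, since $\mu_{i_0}^2$ grows like $2^n$.

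Let $n=n_l$ be large. Set $p=q-k$, $\bar s=q+\lceil5\log n\rceil+1$ and

$$E_n=\{A(p,s)\le\lambda\ \text{ for all }p<s\le\bar s\}.$$

This event occurs if the partial sums of $\lambda-Y_i^2$ are nonnegative within each of the two independent blocks $[p,q-D)$ and $[q-D,\bar s)$.

- On the first block $\mu_i^2=v$. By (a) and (b), the probability is at least $n^{-\gamma+o(1)}$.
- On the second block $\mu_i^2$ has the common value $v2^{-(n_{l+1}-n_l)}=o(1)$. By Markov's inequality, the mean of the $Y_i^2$ is at most $\lambda$ with probability at least $1-(1+o(1))/\lambda$. By (a), the required probability is at least $c/\log n$.

By (d), $E_n$ almost surely occurs infinitely often along $(n_l)$. On $E_n$, (4) and (c) give $\mathscr L_n(p)<\mathscr L_n(s)$ for $p<s\le\bar s$ and large $n$. Since $a_+<5$, Theorem 3.1 gives $p^*\le\bar s$ eventually. Thus $p^*\le p<q(n)-a\log n$ for infinitely many $n=n_l$. As $\theta_n$ is constant along this sequence, (L) fails infinitely often. ∎

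We close by noting that some assumption such as (N) is needed in Proposition 4.1. Assume (H1) and (H2), and let $F_n$ be the event that (U) or (L) fails with $a=1$. Draw one variable $V$ uniformly in $(0,1)$. Then draw the noise at resolution $n$ conditionally on $F_n$ if $V\le\mathbb P(F_n)$, and conditionally on its complement otherwise. Each resolution has the correct law, and only finitely many $F_n$ occur, because $\mathbb P(F_n)\to0$. For this artificial joint law, Theorem 3.1 gives the statement of [5] word for word. For a statement valid under every joint law, $a_+$ and $a_-(\kappa)$ are the right constants.
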